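# Elongation of Paths with Curvature at Most κ on Simply Connected Surfaces of Constant Curvature K > −κ²

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider paths with geodesic curvature at most $\kappa$ in absolute value, on a complete simply connected surface of constant curvature $K>-\kappa^2$. For every two oriented points, we determine the set of lengths of the paths that join them. Chen, Wang and Lu solved the case $K=0$, in which this set has at most one gap. We show that there is at most one gap for all endpoints if and only if $K\le\kappa^2$. For every $K>-\kappa^2$ we compute the largest possible number of gaps. It is asymptotic to $\frac{\sqrt3\pi}{4}\sqrt K/\kappa$ as $K/\kappa^2\to\infty$. We also find the least extra length beyond which every elongation is possible for all endpoints. The gaps are located by a finite test on four complex numbers attached to the endpoints.

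**Keywords:** Dubins vehicle · Path elongation · Sphere · Hyperbolic plane · Reachable set

## 1 Introduction

A Dubins vehicle moves forward at unit speed along a path of bounded curvature. Its arrival time is therefore the length of its path. To make several such vehicles arrive together, one needs to know all the lengths available to each of them.

Shortest paths have been studied at length. In the plane they are of type CSC or CCC, where C is a tightest turn and S is a geodesic segment [1]. Monroy-Pérez [2] and Mittenhuber [3] considered non-Euclidean versions of the problem. On a sphere, shortest paths may need more arcs when the turning radius is large [4, 5]. Boscain and Chitour [6] analysed the corresponding time-optimal problem on $SO(3)$.

The set of all lengths is known in the plane. Chen, Wang and Lu [7, Theorem 1] proved that it is either $[\ell_{\min},\infty)$ or $[\ell_{\min},\ell_1]\cup[\ell_2,\infty)$, and described both cases explicitly. Their argument draws on planar reachable sets [8, 9] and on the homotopy classes of planar paths [10]. Rao and Tripathy [11] later realized all these lengths with three circular arcs of variable radii. We know of no corresponding description on a curved surface.

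This paper gives one for every $K>-\kappa^2$, the range in which tightest turns are circles. Theorem 1 contains three results.

1. A finite test decides whether a given length is attained.
2. The number of gaps is at most an explicit integer $N$ depending on $K/\kappa^2$, and this bound is attained. Every length exceeding the shortest one by at least an explicit amount $\Lambda$ is attained, and $\Lambda$ cannot be reduced.
3. The one-gap property of [7] holds exactly when $K\le\kappa^2$.

The main tool is a family of four complex amplitudes which, for fixed endpoints, rotate together as the length grows. Their arguments separate the lengths at which a gap can begin from those at which it can end.

Several ingredients are borrowed. The use of the boundary of the reachable set follows [7, 8], and the form of the extremals is classical [2, 6]. Lemmas 2 and 6 use reflection arguments of Maxwell type, as in [12]. Lemma 5(1) adapts the elongation along parallel tangents in [13] and the grafting of Saldanha and Zühlke [14].

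Section 2 sets up the notation, and Section 3 proves the theorem. Section 4 gives examples, and Section 5 concludes.

## 2 Definitions and Notations

We rescale the surface so that
$$K+\kappa^2=1 .$$
A circle of geodesic curvature $\pm\kappa$ then has length $2\pi$. In other units, all lengths below are to be divided by $\sqrt{K+\kappa^2}$. We write $\mathrm C_a$ for an arc of length $a$ and curvature $\sigma\kappa$, and call $\sigma=\pm$ its *sign*. We write $\mathrm S_t$ for a geodesic segment of length $t$.

**Definition 1.** A *path* is a unit-speed $C^1$, piecewise $C^2$ curve whose geodesic curvature $k$ satisfies $|k|\le\kappa$. Length zero is allowed. For unit tangent vectors $X,Y$, let $\mathcal L(X,Y)$ be the set of lengths of paths from $X$ to $Y$. A *gap* of a closed subset of $\mathbb R$ is a bounded component $(\ell,\ell')$ of its complement. We say that $\ell$ *starts* the gap and $\ell'$ *ends* it.

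Consider the real algebra with $E^2=-K$, $Z^2=-1$ and $EZ=-ZE$, and the group
$$G=\{g=g_0+g_1E+g_2EZ+g_3Z:\ g_0^2+g_3^2+K(g_1^2+g_2^2)=1\}.$$
The quotient $G/\{\pm1\}$ is the group of orientation-preserving isometries. We identify it with the unit tangent bundle, with $X$ as the identity. The Frenet equations become
$$g'=\tfrac12 g\,(E+kZ),\qquad g(0)=1. \tag{1}$$
In coordinates,
$$2g_0'=-Kg_1-kg_3,\quad 2g_1'=g_0-kg_2,\quad 2g_2'=kg_1-g_3,\quad 2g_3'=Kg_2+kg_0 .$$

Let $\mathcal L(g)$ be the set of lengths of paths whose endpoint in $G$ is $g$. If $\pm g$ are the lifts of $Y$, then
$$\mathcal L(X,Y)=\mathcal L(g)\cup\mathcal L(-g).$$
A full circle has endpoint $-1$, so $\mathcal L(g)+2\pi\subset\mathcal L(-g)$. The endpoints of arcs form two circle subgroups that generate $G$. Hence $\mathcal L(g)$ is never empty.

We allow measurable controls $k$ in (1). By weak-\* compactness, the attained triples $(\kappa,g,T)$ then form a closed set. Lemma 1 shows that measurable controls add no new lengths.

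Put $c=c'=\sqrt K$ if $K>0$, and $c=1$, $c'=K$ if $K\le0$. For $K>0$ put $\delta=\arcsin\kappa$, so that $c=\cos\delta$.

A *type* is a pair of signs $\tau=\sigma\sigma'$. It is *even* if $\sigma=\sigma'$ and *odd* otherwise. A bar reverses all signs. The two types of the other parity are the *neighbours* of $\tau$.

**Definition 2.** The four *amplitudes* of $(g,T)\in G\times\mathbb R$ are
$$z_{\sigma\sigma}=e^{iT/2}(g_0-iKg_1-i\sigma\kappa g_3),\qquad z_{\sigma\bar\sigma}=c\,e^{iT/2}(g_0+\sigma\kappa g_2-ig_1). \tag{2}$$
The amplitudes of a path are those of its endpoint and length.

The following three facts are checked by substitution.

**(A1)** Along a path, $z_{\sigma\sigma}$ starts at $1$ and $z_{\sigma\bar\sigma}$ starts at $c$. With $\lambda=(1-\sigma k/\kappa)/2$,
$$z_{\sigma\sigma}'=i\lambda(z_{\sigma\sigma}-c'z_{\sigma\bar\sigma}),\qquad z_{\sigma\bar\sigma}'=i(1-\lambda)(z_{\sigma\bar\sigma}-cz_{\sigma\sigma}). \tag{3}$$
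Reversing the control in time changes only the sign of $g_2$, and so interchanges the two signs of each type. Hence $z_{\sigma\sigma'}$ is unchanged when an arc of sign $\sigma$ is prepended or an arc of sign $\sigma'$ is appended. Inserting a full circle changes no amplitude.

**(A2)** Let $\tau$ be even, or let $K>0$. Put $z=z_\tau$. Write the neighbouring amplitudes as $cz+\kappa v_0$ (first sign changed) and $cz+\kappa v_1$ (second sign changed). Put $r=r_\tau=|v_1|/c$, which depends only on $g$ and $\tau$. With upper signs for even $\tau$,
$$v_0=\mp e^{iT}\bar v_1,\qquad |z|^2+Kr^2=1,\qquad z_{\bar\tau}=Kz+\kappa c'(v_0+v_1)\pm\kappa^2e^{iT}\bar z. \tag{4}$$
Every triple $(z,v_1,T)$ satisfying the middle relation occurs, and $e^{-iT/2}(z,v_1)$ determines $g$. Prepending or appending an arc of length $a$ as in (A1) multiplies $v_0$ or $v_1$, respectively, by $e^{ia}$.

**(A3)** The equality $z_\tau=z_{\bar\tau}$ means $g_3=0$ for even $\tau$, and $g_2=0$ for odd $\tau$. In that case the *reflected* control has the same endpoint. It is $-k(T-t)$ for even $\tau$ and $k(T-t)$ for odd $\tau$.

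Suppose that $z_\tau$ and $z_{\bar\tau}$ are both real, and that $|T-n\pi|<\pi$ for an integer $n$ of the parity of $\tau$. Then $z_\tau=z_{\bar\tau}$ and, in the setting of (A2), $r_\tau=r_{\bar\tau}$.

For even $\tau$ we also put
$$Q_\tau=r_\tau^2-2+2\operatorname{Re}z_\tau,\qquad\text{so that}\qquad KQ_\tau=\kappa^4-|z_\tau-K|^2. \tag{5}$$

**Definition 3.** A number $T$ is a *barrier* of $g$ if both of the following hold.

- All four amplitudes of $(g,T)$ have nonnegative imaginary part.
- There are an integer $n\ge2$ with $|T-n\pi|<\pi$ and a type $\tau$ of the parity of $n$ such that $z_\tau$ is real and negative, and
$$\arccos z_\tau>n\delta\quad(\text{if }K>0),\qquad\qquad n=2\ \text{ and }\ r_\tau<2\kappa\quad(\text{if }K\le0).$$

Each $g$ has finitely many barriers, and they can be read off from (2).

For end angles $a,b$ we always write $\Sigma=(a+b)/2$, $\Delta=(a-b)/2$ and $P=\sin\frac a2\sin\frac b2$.

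Suppose that all four amplitudes have nonnegative imaginary part and that $z=z_\tau<0$, where $\tau$ is even or $K>0$. By (4) there are $a,b\in[0,\pi]$ and an *index* $n$ of the parity of $\tau$ such that
$$\begin{gathered}v_0=cre^{ia},\qquad v_1=cre^{ib},\qquad T=(n-1)\pi+a+b,\\ z_{\bar\tau}=z+2\kappa e^{i\Sigma}W,\qquad W=Kr\cos\Delta-\kappa z\cos\Sigma .\end{gathered}\tag{6}$$
We call this a *normal form*. It is *regular* if $|T-n\pi|<\pi$, that is, $0<\Sigma<\pi$. For a regular form, $\operatorname{Im}z_{\bar\tau}\ge0$ is equivalent to $W\ge0$.

For $K>0$ we write $z=\cos\chi$ with $\pi/2<\chi\le\pi$. The neighbouring amplitudes are then $\cos\delta\cos\chi+\sin\delta\sin\chi\,e^{ia}$ and the same expression with $b$.

**Definition 4.** For $n\ge2$, an *$n$-chain* is a path $\mathrm C_a\mathrm C_\xi\cdots\mathrm C_\xi\mathrm C_b$ of $n+1$ arcs with alternating signs, where $0<\xi<2\pi$ and $0\le a,b\le\xi$. It is *short*, *flat* or *long* according as $\xi<\pi$, $\xi=\pi$ or $\xi>\pi$. Its *own type* consists of the signs of its first and last arcs.

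A control is *extremal* if $k\Phi=\kappa|\Phi|$ almost everywhere, where $\Phi=\mu(gZg^{-1})$ for some nonzero linear form $\mu$ on the span of $E,EZ,Z$. Its Hamiltonian is $H=\mu(gEg^{-1})+\kappa|\Phi|$.

We use the maximum principle [15] in the following form. If $T$ is a local minimum of $\mathcal L(g)$, every control attaining $(g,T)$ is extremal with $H\ge0$. At a local maximum the same holds with $H\le0$.

**Lemma 1.**

1. *An extremal is of one of two kinds.*
   - *It is a chain with $a,b>0$, and $\xi-\pi$ has the sign of $H$.*
   - *Deleting full circles turns it into $\mathrm C_a\mathrm S_t\mathrm C_b$ with $0\le a,b<2\pi$ and $t\ge0$. Every maximal arc that does not touch an end of the path has length in $2\pi\mathbb N$.*

   *If $H\le0$, the extremal is a geodesic or consists of arcs of length at most $\pi$.*
2. *If a non-extremal control attains $(\kappa,g,T)$, then all nearby triples are attained by step controls.*

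*Proof.* (1) Put $\eta=\mu(gEg^{-1})$ and $\nu=\mu(gEZg^{-1})$. Then $\Phi'=\nu$, $\eta'=-k\nu$ and $\nu'=k\eta-K\Phi$. So $H$ is constant, $\Phi''+\Phi=kH$, and $\Phi'^2+\Phi^2-2\kappa H|\Phi|$ is constant. Away from its zeros, $|\Phi|=\kappa H+A\cos(t-t_0)$.

If $\Phi$ has no zero, the path is one arc. If it has a simple zero, all zeros are simple, and their spacing $\xi$ satisfies $\cos(\xi/2)=-\kappa H/A$. If it has a double zero, then $H\ne0$ and $k=0$ almost everywhere on the zero set. In that case $\Phi$ can leave zero only if $H>0$, and it returns after exactly $2\pi$. The assertions follow.

(2) The first variations of the endpoint are $\frac12\big(\int(\tilde k-k)\,gZg^{-1}dt\big)\,g(T)$, with $|\tilde k|\le\kappa$. They form a convex set. Since $k$ is not extremal, $0$ is an interior point of this set. Choose four variations spanning a simplex around $0$. On a small copy of the corresponding simplex of controls, the endpoint map has nonzero degree at $g$. This persists under small changes of $\kappa,g,T$, and under $L^1$ approximation of the four vertex controls by step controls. ∎

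Call a path *critical* if every control with the same length and endpoint is extremal. Subpaths of a critical path are critical. By Lemma 1(2), a path is critical whenever its triple $(\kappa,g,T)$ is a limit of unattained triples.

## 3 Elongation of Curvature-Bounded Paths

We treat chains and CSC paths separately, and then combine the results. Write
$$\mathcal U=\{\rho e^{i\alpha}:\rho>0,\ 0\le\alpha<\pi\}.$$

### 3.1 Elongation of Chains

For a chain put $\varphi=(\pi-\xi)/2$, $u_1=1$ and $u_2=2c\cos\varphi$. If $K>0$, define more generally
$$\cos\theta=c\cos\varphi,\qquad u_j=\frac{\sin j\theta}{\sin\theta}.$$
Then $|\varphi|<\theta<\pi/2$ and $\theta\ge\delta$. If $K\le0$, the formulas below are used only for $n=2$.

Let $x_n$ be the amplitude of the own type $\tau$, with $x_0=1$ and $x_1=c$. By (3), $x_2=K+\kappa^2e^{i\xi}$. For $K>0$, (3) gives $x_{j+1}-cx_j=e^{i\xi}(x_{j-1}-cx_j)$. Solving this recurrence gives
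$$x_n=e^{-in\varphi}(c'u_ne^{i\varphi}-u_{n-1}),\qquad v_0=\kappa u_ne^{i(a-(n-1)\varphi)},\qquad v_1=\kappa u_ne^{i(b-(n-1)\varphi)}. \tag{7}$$
With $\psi=\Sigma-(n-1)\varphi$, formula (4) becomes
$$z_{\bar\tau}=x_n+2\kappa^2e^{i\psi}M_n(a,b),\qquad M_n(a,b)=2c'u_nP+u_{n-1}\cos(\Sigma+\varphi). \tag{8}$$
For $K>0$ we also have
$$cx_j=x_{j-1}-\kappa^2u_je^{-i(j-1)\varphi},\qquad x_j=x_{j-2}-2\kappa^2u_{j-1}\cos\varphi\,e^{-i(j-1)\varphi}. \tag{9}$$
A flat chain with $K>0$ has $x_n=\cos n\delta$ and $v_0=\sin(n\delta)e^{ia}$.

Call an $n$-chain *principal* if $n=2$, or if $K>0$ and $n\theta\le\pi$.

**Lemma 2.** *A critical $n$-chain with $a,b>0$ is principal and satisfies $M_n(a,b)\ge0$.*

*Proof.* Suppose that a critical $j$-chain with $a,b>0$ has $u_{j-1}>0$ and $M_j(a,b)<0$. Since $M_j(0,0)>0$, we have $M_j(\lambda a,\lambda b)=0$ for some $\lambda\in(0,1)$. Reflect this subchain using (A3). The new path has the same length and endpoint. Its arcs alternate in sign and have lengths
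$$(1-\lambda)a,\ \lambda b,\ \xi,\dots,\xi,\ \lambda a,\ (1-\lambda)b .$$
Since $0<\lambda b<\xi<2\pi$, it is not extremal, which is a contradiction. Thus $u_{j-1}>0$ implies $M_j\ge0$.

Apply this to the last $j+1$ arcs of the given chain, for $2\le j<n$. First,
$$M_2(\xi,b)=(4K\cos^2\varphi-1)\sin(b/2),$$
so $n\ge3$ forces $K>0$. Next, $M_j(\xi,b)=u_{j+1}\sin(b/2)$, so $u_{j-1}>0$ implies $u_{j+1}\ge0$. It then also implies $u_j>0$, because $2\cos\theta\,u_j=u_{j-1}+u_{j+1}$. By induction, $u_1,\dots,u_{n-1}>0$ and $u_n\ge0$. Hence $n\theta\le\pi$ and $M_n(a,b)\ge0$. ∎

**Lemma 3.** *Consider a critical chain with $a,b>0$. If it is long, then $\operatorname{Im}x_n<0$. If it is short, all four amplitudes lie in $\mathcal U$. The latter also holds for any path of at most two arcs, each shorter than $\pi$.*

*Proof.* Put $y_j=\operatorname{Im}x_j$, so that $y_2=\kappa^2\sin2\varphi$. By Lemma 2 and the first identity in (9), $y_n$ has the sign of $\varphi$. This settles long chains. For $\varphi>0$ and $K>0$, the same identity gives
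$$y_n\ge y_2,\qquad y_n\ge\kappa^2\sum_{j=2}^nu_j\sin(j-1)\varphi, \tag{10}$$
and all terms of the sum are nonnegative.

Now fix a type. By (A1), we may delete each end arc whose sign agrees with the corresponding sign of the type. If nothing remains, the amplitude is positive. If one arc remains, it is $K+\kappa^2e^{ia}$. If two remain, it is $c(1+4\kappa^2Pe^{i\Sigma})$. These lie in $\mathcal U$.

Otherwise a short critical chain remains, and the amplitude is its $z_{\bar\tau}$. We show that
$$f:=\operatorname{Im}z_{\bar\tau}=y_n+2\kappa^2M_n\sin\psi>0 .$$
Since $M_n\ge0$ and $\psi<\pi$, this is clear for $\psi\ge0$. So assume $0<\Sigma<(n-1)\varphi$.

If $K\le0$, then $n=2$, $M_2<\cos\varphi$ and $|\sin\psi|<\sin\varphi$. Hence $f>0$.

If $K>0$, then
$$M_n\le\overline M(\Sigma):=cu_n(1-\cos\Sigma)+u_{n-1}\cos(\Sigma+\varphi).$$
The sinusoid $\overline M'$ is negative at $0$ and equals $-y_n$ at $(n-1)\varphi<\pi$. So $\overline M$ decreases strictly between these points, and $M_n<u_{n-1}\cos\varphi$. Also, by (9),
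$$y_n=y_{n-2}+2\kappa^2u_{n-1}\cos\varphi\,\sin(n-1)\varphi .$$
There are three cases.

*Case 1: $(n-1)\varphi\le\pi/2$.* Here $|\sin\psi|\le\sin(n-1)\varphi$, so $f>y_{n-2}\ge0$.

*Case 2: $(n-2)\varphi>\pi/2$.* Let $j$ be least with $j\varphi>\pi/2$, so $2\le j\le n-2$. Then $u_j,u_{j+1}\ge u_{n-1}$, and both $\sin(j-1)\varphi$ and $\sin j\varphi$ are at least $\cos\varphi$. By (10), $y_n\ge2\kappa^2u_{n-1}\cos\varphi$. Hence $f>0$.

*Case 3: $(n-2)\varphi\le\pi/2<(n-1)\varphi$.* Now $n\ge3$, $u_n\le u_{n-1}$, and $\Sigma_0:=(n-1)\varphi-\pi/2$ lies in $(0,\varphi]$. Put $\bar f(\Sigma)=y_n+2\kappa^2\overline M(\Sigma)\sin\psi$, so that $f\ge\bar f(\Sigma)$. For $0<\Sigma\le\Sigma_0$,
$$\begin{aligned}\frac{\bar f(\Sigma)-y_{n-2}}{2\kappa^2}&=u_{n-1}\sin\Sigma\,\cos((n-2)\varphi-\Sigma)+cu_n(1-\cos\Sigma)\sin\psi\\&\ge u_{n-1}(\sin^2\Sigma-1+\cos\Sigma)>0 .\end{aligned}$$
For $\Sigma>\Sigma_0$ we have $f\ge y_n-2\kappa^2\overline M(\Sigma_0)=\bar f(\Sigma_0)>0$. ∎

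**Lemma 4.** *A principal short or flat chain has $Q_\tau\le0$ for some even type $\tau$. So does any path of at most two arcs.*

*Proof.* For $n=2$, the own type has $r=2\kappa\cos\varphi$ and $Q=0$. This computation does not depend on $a$ and $b$, so it also covers paths of at most two arcs.

Let $n\ge3$, and let $m=2l+1$ be the odd number among $n-1$ and $n$. Some even amplitude $z$ satisfies $|z-cx_m|=\kappa^2u_m$. It is a neighbour if $n=m$, and it is $x_n$ if $n=m+1$. By (5), it suffices to prove that
$$c|x_m-c|\ge\kappa^2(1+u_m).$$

By (9), $x_m-c=-2\kappa^2\cos\varphi\sum_{j=1}^lu_{2j}e^{-2ij\varphi}$. Put $d_j=2j-l-1$. Projecting on the direction $-e^{-i(l+1)\varphi}$ and using $0\le\varphi<\theta$, we get
$$\frac{c|x_m-c|}{2\kappa^2\cos\theta}\ge\sum_ju_{2j}\cos d_j\varphi\ge\sum_ju_{2j}\cos d_j\theta=u_{l+1}\sum_j\cos^2d_j\theta\ge u_{l+1}.$$
For the last step, one $d_j$ vanishes when $l$ is odd. When $l$ is even, two of them are $\pm1$, and $\theta\le\pi/5$. Finally,
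$$1+u_m=2u_{l+1}\cos l\theta\le2u_{l+1}\cos\theta .\qquad∎$$

**Lemma 5.** *Consider a flat $n$-chain with endpoint $g$ and length $T$.*

1. *If $K\le0$, or if $K>0$ and $2n\delta\ge\pi$, then $[T,\infty)\subset\mathcal L(g)$.*
2. *If the chain is principal, $a,b>0$ and $x_n<0$, then $\mathcal L(g)$ contains numbers smaller than $T$ and arbitrarily close to it.*

*Proof.* (1) Let $\mathcal C$ be the sector of positive multiples of $E+kZ$ with $|k|\le\kappa$. Suppose that a subpath has endpoint $h$, and that $hV'h^{-1}=-V$ for some $V,V'\in\mathcal C$. Then $e^{tV}he^{tV'}=h$ for all $t\ge0$. Inserting two arcs of constant curvature therefore gives every greater length.

A semicircle has endpoint $E+\sigma\kappa Z$. If $K\le0$, this element anticommutes with $V=V'=E-\sigma(K/\kappa)Z\in\mathcal C$.

If $K>0$, the sector has opening $2\delta$ in the orthonormal basis $E/c$, $Z$. Conjugation by a semicircle is the reflection in an edge of $\mathcal C$. So $m$ alternating semicircles carry $\mathcal C$ to its rotation through $\pm2m\delta$. The least $m$ with $2(m+1)\delta\ge\pi$ satisfies $1\le m\le n-1$, and the rotated sector meets $-\mathcal C$.

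(2) If $K>0$ and $n\delta=\pi$, delete the last arc. The remaining $(n-1)$-chain satisfies the hypotheses, and it suffices to shorten that chain. So we may assume $u_n>0$.

Give the interior arcs length $\pi-2\varphi$. In the middle of the last interior arc, insert an arc of the opposite sign and of length $\varepsilon$. Let $z$ and $r$ refer to the own type of the original chain.

Take $K>0$ and $\varphi=0$. At the insertion point, the two amplitudes in (3) are $x_{n-1}$ and $cx_{n-1}+i\kappa^2u_{n-1}$. To first order, the inserted arc changes the first by $\varepsilon\kappa^2(cu_{n-1}+ix_{n-1})$. After the remaining quarter turn, $z$ has changed by $c(1-i)$ times this amount. Hence $\partial_\varepsilon\operatorname{Re}z=c\kappa^2u_n$, and by (4),
$$\partial_\varepsilon(r^2)=-2\kappa^2x_nu_n/c>0 .$$
For $n=2$ this reads $\partial_\varepsilon(r^2)=-4\kappa^2x_2$. By analyticity in $K$, that formula also holds for $K\le0$.

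At $\varepsilon=0$, the function $r=\kappa u_n/c$ is even in $\varphi$ and has a local maximum at $\varphi=0$. The implicit function theorem gives $\varepsilon(\varphi)\ge0$, of order $O(\varphi^2)$, that restores the original value of $r$ and hence of $|z|$. For small $\varphi>0$ we have $\operatorname{Im}z\ge\kappa^2\sin2\varphi-O(\varphi^2)>0$. So $z$ is its original value times $e^{-i\lambda}$, where $\lambda>0$ tends to zero with $\varphi$.

Now adjust $a$ and $b$ slightly, so that the length is $T-2\lambda$ and $v_1$ is also its original value times $e^{-i\lambda}$. By (A2), the endpoint is again $g$. ∎

### 3.2 Elongation of CSC Paths

For a geodesic segment of length $t$ put
$$p=\cos(\sqrt K\,t/2),\qquad s=\sin(\sqrt K\,t/2)/\sqrt K,\qquad w=e^{it/2}(p-is).$$
These are understood as power series in $K$. The segment has endpoint $p+sE$. Its amplitudes and the value of $r$ are
$$z_{\sigma\sigma}=e^{it/2}(p-iKs),\qquad r_{\sigma\sigma}=\kappa|s|,\qquad z_{\sigma\bar\sigma}=cw,\qquad |w|^2=1+\kappa^2s^2. \tag{11}$$

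**Lemma 6.** *A critical path of the second kind in Lemma 1 satisfies $Kt^2\le\pi^2$, and $Q_\tau\ge0$ for both even types.*

*Proof.* Deleting full circles preserves criticality, the amplitudes and $Q_\tau$. So let the path be $\mathrm C_a\mathrm S_t\mathrm C_b$.

Suppose that $Kt^2>\pi^2$. The second variation of length of $\mathrm S_t$ then takes both signs on smooth normal fields supported in its interior. Interpolate between two such fields, scaled to be small. This gives a smooth non-geodesic curve with $|k|<\kappa$ and with the same endpoint and length. It is not extremal, a contradiction. Hence $Kt^2\le\pi^2$, and $p,s\ge0$.

Fix an even type and delete the end arcs having its sign. This changes neither its amplitude nor its $r$. We may therefore call the type $\bar\tau$, and assume that both end arcs have the sign of $\tau$, allowing length zero. By (4) and (11),
$$z_{\bar\tau}=z_\tau+2i\kappa^2e^{iT/2}M,\qquad M=p\sin\Sigma-2KsP,$$
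$$z_{\bar\tau}-K=K(w-1)+\kappa^2e^{iT/2}B,\qquad B=pe^{i\Sigma}-4iKsP .$$

We claim that $M\ge0$ whenever $sP>0$. If $p=0$, the segment has endpoint $sE$, and conjugation by $E$ reverses the sign of an arc. Moving $\mathrm C_a$ across the segment gives a non-extremal path $\mathrm S_t\mathrm C_a\mathrm C_b$, so this case does not occur. If $p>0$ and $M<0$, then $M$ vanishes for end arcs $\lambda a,\lambda b$ with some $0<\lambda<1$. Reflecting this subpath gives a non-extremal CCSCC path. The claim follows.

Now $|B|^2=p^2-8KsPM$. Also $dw/dt=\kappa^2se^{it/2}/2$ and $dp/dt=-Ks/2$, so
$$|K(w-1)|\le\kappa^2|1-p| .$$

- If $K>0$, then $|B|\le p\le1$, and hence $|z_{\bar\tau}-K|\le\kappa^2$.
- If $K<0$, then $|B|\ge p\ge1$, and hence $|z_{\bar\tau}-K|\ge\kappa^2$.

In both cases (5) gives $Q_{\bar\tau}\ge0$.

If $K=0$, the inequality $sPM\ge0$ persists for $K<0$ with the same $a,t,b$. The preceding estimate used nothing else, so the result follows by continuity in $K$. ∎

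### 3.3 The Gaps

**Proposition 1.** *No barrier of $g$ belongs to $\mathcal L(g)$.*

*Proof.* We first show that no critical path attains a barrier. Let $\tau$ and $n$ be as in Definition 3.

Some even type has $Q<0$. Indeed, for $K>0$ we have $\chi>n\delta$. If $n$ is even, then $z_\tau<\cos2\delta=K-\kappa^2$. If $n$ is odd, both neighbours have real part at most $\cos(\chi-\delta)<\cos2\delta$. In either case (5) applies. For $K\le0$, we have $Q_\tau=r^2-2-2\sqrt{1-Kr^2}$, which is negative for $r<2\kappa$.

So Lemma 6 excludes paths of the second kind. Lemma 3 excludes long and short chains. It remains to consider a flat $n'$-chain with $a,b\in(0,\pi]$, for which $|T-n'\pi|\le\pi$.

- If $K\le0$, then $n'=2$, and (A3) gives $r_\tau=2\kappa$.
- If $K>0$ and $n\equiv n'\pmod 2$, then $n=n'$, and (A3) gives $z_\tau=\cos n\delta$.
- If $K>0$ and $n=n'\pm1$, then $z_\tau$ is a real neighbour. Either $\sin n'\delta=0$, or the corresponding end arc has length $\pi$ and $n=n'+1$. Again $z_\tau=\cos n\delta$.

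Each case contradicts Definition 3.

Next we deform an arbitrary barrier through barriers, using its regular normal form (6).

1. If $K\le0$, decrease $r$ to $0$. The ratio $W/|z|$ does not decrease.
2. Move $\Sigma$ to $\pi/2$, keeping $\Delta$ fixed. This keeps $a,b\in[0,\pi]$. The quantity $W$ is monotone in $\Sigma$ and nonnegative at both ends of the move.
3. If $K>0$, increase $\chi$ to $\pi$.
4. Now $z_\tau=-1$, $r=0$ and $T=n\pi$. Keep these values and decrease $\kappa$, with $K=1-\kappa^2$.

For $K>0$, (3) and (4) give $|z_\tau'|\le\kappa$ along every path, and $z_\tau$ starts at a positive value. So the final barrier is unattained once $\kappa n\pi<1$.

Suppose that the original barrier were attained. Since the attained set is closed, the deformation would contain an attained barrier that is a limit of unattained ones. A path attaining it would be critical, which we have excluded. ∎

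**Proposition 2.** *Let $\ell$ start a gap of $\mathcal L(g)$. Then all four amplitudes of $(g,\ell)$ lie in $\mathcal U$. Let $\beta$ be the first $T>\ell$ at which an amplitude of $(g,T)$ is real and negative. Then $\beta$ lies in this gap and is a barrier of $g$.*

*Proof.* **Step 1: the start of the gap.** A path attaining $(g,\ell)$ is critical and has $H\le0$. It is not a geodesic of positive length, because a small bump would lengthen it by any small amount. So it consists of arcs of length at most $\pi$. If all of them are shorter than $\pi$, Lemma 3 puts the amplitudes in $\mathcal U$.

Otherwise, write the path as a flat $n$-chain with $a,b\in[0,\pi)$, adding end arcs of length zero if necessary. By Lemma 5(1), $K>0$ and $2n\delta<\pi$, so $x_n>0$. We have $M_n\ge0$, by Lemma 2 if $ab>0$ and by (8) if $ab=0$. Formulas (7) and (8) again put all amplitudes in $\mathcal U$.

In both cases, Lemma 4 gives an even type with $Q\le0$.

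**Step 2: $\beta$ lies in the gap.** For $\ell<T\le\beta$, all amplitudes of $(g,T)$ have argument in $(0,\pi]$, and their real parts decrease strictly with $T$. So some even type has $Q<0$.

Suppose that the gap ends at such a $T$. A path attaining $T$ is critical and has $H\ge0$. By Lemmas 3 and 6 it is a flat chain. Its own amplitude is real, and hence negative. Lemmas 2 and 5(2) then give attained lengths just below $T$, a contradiction.

**Step 3: passing to initial subpaths.** Let $g(t)$, $0\le t\le\ell$, be the path of Step 1. Each $t$ starts a gap of $\mathcal L(g(t))$, since elongating an initial subpath elongates the whole path. Steps 1 and 2 therefore give a continuous function $\beta(t)>t$, with $\beta(0)=2\pi$ and $\beta(t)\notin\mathcal L(g(t))$.

For each of the two odd types, put $\Xi(t)=t/2-\arg z(g(t),t)$, with the argument taken in $[0,\pi)$. By (2), $|z|\sin\Xi=cg_1(t)$. So for $t<2\pi$, both functions $\Xi$ have the sign of $g_1(t)$. On each arc one odd amplitude is constant, and its $\Xi$ increases strictly. By induction over the arcs, both functions are positive for $0<t<2\pi$. They are trivially positive for $t\ge2\pi$.

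An odd amplitude of $g(t)$ first becomes negative at $T=2\pi+2\Xi(t)$. Hence

> (∗) if $t>0$ and $\beta(t)\le2\pi$, then no odd amplitude of $(g(t),\beta(t))$ is real.

It follows that $\beta(t)>\pi$ for all $t$. Otherwise $\beta(t)=\pi$ for some $t>0$. By (∗), the negative amplitude there is even. Its normal form has $a=b\in\{0,\pi\}$, so the odd amplitudes are real, contradicting (∗).

**Step 4: the case $K\le0$.** For $t<2\pi$ we have $g_1(t)\ge0$. The even amplitudes of $(g(t),2\pi)$ have imaginary parts $Kg_1\pm\kappa g_3$, and one of these is nonpositive. Hence $\beta(t)\le2\pi$. Since $\beta(t)>t$, continuity also shows that $\ell<2\pi$.

By (∗), $(g(t),\beta(t))$ has a regular normal form of index $2$. By (A3), its value of $r$ is well defined, and therefore continuous in $t$. It vanishes at $t=0$. If it reached $2\kappa$, then (6), (7) and (A2) would show that a flat $2$-chain attains $\beta(t)$. So $r<2\kappa$ throughout, and $\beta(\ell)$ is a barrier.

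**Step 5: the case $K>0$.** The pair $(g(t),\beta(t))$ has a regular normal form. Indeed, if one normal form is not regular, then all four amplitudes are real and negative, and a neighbour gives a regular one.

The *margin* $\chi-n\delta$ is the same for all regular normal forms. For equal indices this follows from (A3). For indices $n-1$ and $n$, the form of index $n$ has $a+b<\pi$. Its real neighbour is therefore $\cos(\chi-\delta)$.

The margin is also continuous in $t$. A limit of regular forms is a normal form with $W\ge0$. If the limit is not regular, there are two possibilities.

- If $a=b=0$, a neighbour gives the regular form with parameters $(\chi-\delta,n-1)$.
- If $a=b=\pi$, then $W=\sin(\chi+\delta)\ge0$, so $\chi+\delta\le\pi$. A neighbour gives the regular form with parameters $(\chi+\delta,n+1)$.

In both cases the margin is unchanged.

By (∗) and $\beta(t)>\pi$, the index of a regular form is at least $2$. At $t=0$ the margin is $\pi-2\delta>0$. If it ever vanished, (6), (7) and (A2) would show that a flat $n$-chain attains $\beta(t)$. So it stays positive, and $\beta(\ell)$ is a barrier. ∎

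We now list the possible endpoints of gaps. Let $\mathcal E(g)$ be the set of lengths of the following paths with endpoint $g$:

- principal chains with $a,b>0$ and $x_n\ne0$;
- paths $\mathrm C_a\mathrm S_t\mathrm C_b$ with $0\le a,b<2\pi$ and $Kt^2\le\pi^2$, followed by any number of full circles.

This set is computable, and it is finite in every bounded interval. For chains there are finitely many values of $n$. For each $n$ and each type, the equation $r_\tau=\kappa u_n/c$ is strictly monotone in $|\varphi|$. The equation $z_\tau=x_n$ then gives $T$ modulo $4\pi$, and (7) gives the end arcs. For CSC paths, (11) gives $t$ and $T$ in the same way.

**Proposition 3.** *The minimum of $\mathcal L(g)$ lies in $\mathcal E(g)$. The gaps of $\mathcal L(g)$ are exactly the open intervals between consecutive elements of $\mathcal E(g)$ that contain a barrier of $g$.*

*Proof.* The minimum and the endpoints of gaps are attained by critical paths. By Lemmas 1, 2 and 6 they lie in $\mathcal E(g)$, provided chains with $x_n=0$ can be excluded.

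If $\mathcal L(g)$ has a gap, then no amplitude of $g$ vanishes, by Proposition 2. A chain with $x_n=0$ and $a,b>0$ is also not shortest. Indeed, by (A2), decreasing $a$ and $b$ equally preserves its endpoint.

Since $\mathcal E(g)\subset\mathcal L(g)$, every gap lies between consecutive elements of $\mathcal E(g)$. Propositions 1 and 2 identify which of these intervals are gaps. ∎

Closed paths will give the extreme case. Put $e_0=e_1=2\pi$, and for $m\ge2$ put
$$e_m=\begin{cases}4m\arccos\dfrac{\cos(\pi/2m)}{\sqrt K},&K>\cos^2(\pi/2m),\\[6pt]0,&\text{otherwise.}\end{cases} \tag{12}$$
For $m\ge2$ we have $e_m<2\pi$. Define
$$N=\max\{m\ge1:\ e_{m-1}+e_m>2\pi\},\qquad \Lambda=2\pi(N-1)+e_{N-1}.$$

**Proposition 4.** *The set $\mathcal L(X,X)$ has minimum $0$ and exactly $N$ gaps, namely*
$$\big(2\pi m-e_m,\ 2\pi(m-1)+e_{m-1}\big),\qquad m=1,\dots,N. \tag{13}$$

*Proof.* For $g=\pm1$, the even amplitudes are $\pm e^{iT/2}$ with $r=0$, and the odd ones are $\pm ce^{iT/2}$. So the only barriers are the numbers $2\pi m$ with $m\ge1$ and $e_m>0$. The number $2\pi m$ is then a barrier of $(-1)^{m-1}$.

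We compute $\mathcal E(\pm1)$. By (11), a CSC candidate has $t=0$, and its length lies in $2\pi\mathbb Z$. For a principal chain there are two cases.

- If $n$ is even, then $r=0$ gives $n\ge4$ and $n\theta=\pi$. The equality $z_\tau=z_{\bar\tau}$ gives $M_n=0$, and hence $a+b=\xi$.
- If $n$ is odd, then $|x_n|=c$ gives $u_n=1$, so $(n+1)\theta=\pi$ and $x_n=-ce^{-i(n+1)\varphi}$. Both neighbours equal $x_n/c$, and (7) gives $a=b=\xi$.

In both cases $T=2m\xi$ with $m\ge2$ and $\theta=\pi/2m$. Thus $T=2\pi m\pm e_m$, and (7) shows that the endpoint is $(-1)^{m-1}$. Conversely, when $e_m>0$, the $2m$-chains with $\theta=\pi/2m$ and $a=b=\xi/2$ attain both lengths.

Full circles attain $2\pi(m\pm1)$ with this same endpoint. By Proposition 3, the gaps of $\mathcal L(\pm1)$ are therefore the nonempty intervals $(2\pi m-e_m,\,2\pi m+e_m)$, each belonging to $(-1)^{m-1}$. Moreover, $\min\mathcal L(-1)=2\pi$.

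The lengths missing from both sets form the intervals in (13), taken over all $m\ge1$. Since $\mathcal L(X,X)+2\pi\subset\mathcal L(X,X)$, the nonempty ones are those with $m\le N$. ∎

We can now state the main result.

**Theorem 1.** *Let the surface be complete and simply connected, with constant curvature $K>-\kappa^2$, where $\kappa>0$. Normalize so that $K+\kappa^2=1$. Let $X,Y$ be unit tangent vectors, let $\pm g$ be the lifts of $Y$, and let $\ell_{\min}=\min\mathcal L(X,Y)$.*

1. *A path of length $T$ from $X$ to $Y$ exists if and only if the following holds for some $g^*\in\{g,-g\}$: we have $T\ge\min\mathcal E(g^*)$, and $T$ is not strictly between two consecutive elements of $\mathcal E(g^*)$ that enclose a barrier of $g^*$.*
2. *The set $\mathcal L(X,Y)$ has at most $N$ gaps and contains $[\ell_{\min}+\Lambda,\infty)$. Both bounds are attained when $Y=X$. There are also exactly $N$ gaps when $Y$ is sufficiently close ahead of $X$ on its geodesic.*
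3. *Every pair $(X,Y)$ has at most one gap if and only if $K\le\kappa^2$, and in that case $\Lambda=2\pi$. As $K/\kappa^2\to\infty$,*
$$N\sim\frac{\sqrt3\,\pi}{4}\,\frac{\sqrt K}{\kappa}.$$

*Proof.* Part (1) is Proposition 3.

For (2), appending closed paths gives $\ell_{\min}+\mathcal L(X,X)\subset\mathcal L(X,Y)$. By Proposition 4, every length at least $\ell_{\min}+\Lambda$ is attained. So all gaps start in $[\ell_{\min},\ell_{\min}+2\pi N)$. It suffices to show that their starting points are at least $2\pi$ apart.

Proposition 2 has the following consequence. If $\ell$ starts a gap of $\mathcal L(g)$, then no $T\in\mathcal L(g)\cap(\ell,\ell+2\pi)$ has all four amplitudes in $\mathcal U$. Indeed, such a $T$ would satisfy $T<\beta$.

Suppose that $\ell<\ell'<\ell+2\pi$, and that both $\ell$ and $\ell'$ start gaps of $\mathcal L(X,Y)$. Each then starts a gap for a lift at which it is attained. Call these lifts $g$ and $g'$. The amplitudes of $(g,\ell)$ and of $(g',\ell')$ lie in $\mathcal U$.

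- If $g'=g$, the consequence above fails for $T=\ell'$.
- If $g'=-g$, the pair $(g',\ell+2\pi)$ is attained and has the same amplitudes as $(g,\ell)$. The consequence fails for the gap starting at $\ell'$.

Hence there are at most $N$ gaps.

Proposition 4 gives sharpness for $Y=X$. If $Y$ is at distance $\varepsilon$ ahead of $X$, then $\varepsilon+2\pi j$ is attained for every integer $j\ge0$. For small $\varepsilon$, the midpoints of the intervals (13) remain unattained, by closedness. So there are $N$ gaps.

For (3), $N=1$ holds exactly when $e_2=0$. This means $K\le1/2$, which is $K\le\kappa^2$. Finally, let $\kappa\to0$ and $m\kappa\to x>0$. By (12),
$$e_m\to2\sqrt{\max(\pi^2-4x^2,0)} .$$
This limit exceeds $\pi$ for $x<\sqrt3\pi/4$ and is less than $\pi$ for $x>\sqrt3\pi/4$. The asymptotic formula follows. ∎

## 4 Numerical Examples

**A target straight ahead in the plane.** Take $K=0$ and $\kappa=1$, and let $Y$ be at distance $D>0$ ahead of $X$. Then $g=1+(D/2)E$. The even amplitudes are $e^{iT/2}$, with $r=D/2$.

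The lift $-g$ has no barrier, and $\min\mathcal L(-g)=D+2\pi$. The lift $g$ has the barrier $2\pi$ exactly when $D<4$. In that case the two adjacent elements of $\mathcal E(g)$ are $4\arcsin(D/4)$ and $4\pi-4\arcsin(D/4)$. So the gap of $\mathcal L(X,Y)$ is
$$\Big(4\arcsin\tfrac D4,\ \min\big\{D+2\pi,\ 4\pi-4\arcsin\tfrac D4\big\}\Big),$$
in agreement with [7].

**Returning to the initial oriented point.** Evaluating (12) and (13) gives the following values, in the normalized unit of length.

| $K/\kappa^2$ | $N$ | Gaps of $\mathcal L(X,X)$ |
|---|---|---|
| in $(-1,1]$ | 1 | $(0,\,6.283)$ |
| $3$ | 2 | $(0,\,6.283)$, $(7.643,\,12.566)$ |
| $9$ | 4 | $(0,\,6.283)$, $(6.729,\,12.566)$, $(13.803,\,18.404)$, $(21.466,\,23.896)$ |

Suppose that a vehicle must return to its initial oriented point, and that the rest of its formation cannot arrive before time $7$. In the first two rows it can return at time $7$. In the third row it cannot do so before $4\pi\approx12.566$.

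## 5 Conclusions

On complete simply connected surfaces of constant curvature $K>-\kappa^2$, the gaps in the set of path lengths are governed by finitely many explicit barriers. The one-gap property of the plane extends to this part of the hyperbolic range and to spheres with $K\le\kappa^2$. It fails on every sphere with $K>\kappa^2$. Closed paths attain both the largest number of gaps and the largest required extra length.

The theorem decides whether a length is attained. It does not supply a formula for a path of every attained length. The range $K\le-\kappa^2$ and dimensions above two are not treated here.
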